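\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Pp}{P^{\bot}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\title{A short self-contained convergence proof for\\
asymmetric inexact progressive decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buscaglia, Lotito and Parente showed that their Asymmetric Inexact Progressive
Decoupling Algorithm (AIPDA) is an asymmetric proximal point method for
Spingarn's partial inverse, and deduced its convergence properties from the
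theory of that method. We give a short proof of the equivalence and of all the
convergence statements. The only results quoted are Minty's theorem and, for
polyhedral operators, Hoffman's bound. The proof rests on one estimate for the
distance to the graph of the operator. At the current iterate this estimate
gives global and linear convergence, and at the next iterate it gives
superlinear convergence. The extra parameter restrictions under which the
R-linear rate was originally stated are not needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems of convex optimization and equilibrium amount to finding a zero
of a maximally monotone operator $T:\cH\rightrightarrows\cH$. Throughout, $\cH$
is a finite-dimensional real Hilbert space. Given a subspace $\cS\subset\cH$,
the associated \emph{linkage problem} asks for a point of
\begin{equation}\label{linkage}
Z^*:=\{(x,w)\in\cS\times\cS^\bot:\ w\in T(x)\}.
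\end{equation}
The algorithm studied here descends from the proximal point algorithm
\cite{Roc76} along three lines.

The first is \emph{decomposition}. Spingarn \cite{Spi} identified $Z^*$ with
the zeros of the partial inverse $T^\#$, a construction that underlies
progressive hedging \cite{RW} and progressive decoupling \cite{Roc19}. The
second is the use of \emph{relative errors}. Solodov and Svaiter
\cite{SS99,SS01} observed that a rough solution of the proximal subproblem
defines a half-space containing all the zeros, onto which one can project. The
third is the use of \emph{variable metrics}, which are symmetric in
\cite{PLS,Roc23} and are combined with nonsymmetric proximal terms by
Buscaglia, Lotito, Parente and Solodov \cite{BLPS}.

For $M$ symmetric positive definite (SPD), let $\ip{y}{y'}_M=\ip{My}{y'}$, with
norm $\|\cdot\|_M$. Given $z_k$, an SPD map $M_k$ and a linear map $N_k$, the
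Asymmetric Inexact Proximal Point Method (AIPPM) of \cite{BLPS} looks for
$\hat z^k$, $\hat v^k$ and $\eps_k\ge0$ with
\begin{equation}\label{ppm}
\begin{gathered}
\hat v^k\in M_k^{-1}T^{\eps_k}(\hat z^k),\qquad
\delta^k=c_k\hat v^k+N_k(\hat z^k-z_k),\\
\|\delta^k\|_{M_k}^2+2c_k\eps_k\le
\sigma_k^2\big(\|c_k\hat v^k\|_{M_k}^2+\|N_k(\hat z^k-z_k)\|_{M_k}^2\big),\\
\ip{\delta^k}{\hat z^k-z_k}_{M_k}+c_k\eps_k\le
\sigma_k^2\ip{N_k(\hat z^k-z_k)}{\hat z^k-z_k}_{M_k},
\end{gathered}
\end{equation}
where $T^\eps$ is the enlargement recalled in Section~\ref{sec:prelim}. It
stops if $\hat z^k=z_k$, and otherwise moves to
\begin{equation}\label{ppmup}
z_{k+1}=z_k-\tau_k\,
\frac{\ip{\hat v^k}{z_k-\hat z^k}_{M_k}-\eps_k}{\|\hat v^k\|_{M_k}^2}\,\hat v^k .
\end{equation}

Buscaglia, Lotito and Parente \cite{BLP} proposed AIPDA for problem
\eqref{linkage}. Their main result, \cite[Theorem 1 and Corollary 2]{BLP}, is
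that AIPDA coincides with AIPPM for $T^\#$, converges globally, and has linear
or superlinear rates under subtransversality. After proving the equivalence,
they verify the matrix hypotheses of \cite{BLPS} and pass from
subtransversality to metric subregularity and then to calmness. They then
invoke \cite[Theorems 4.3 and 4.4, Remark 4.1]{BLPS}, which give rates in three
parameter regimes, and Robinson's theorem \cite{Rob} for the polyhedral
case.\footnote{We describe \cite{BLPS} as it is reported in \cite{BLP}. We have
not consulted its proofs, and we use none of its results.}

We prove the whole result directly, including the part that \cite{BLP} imports.
One substitution puts both algorithms in the same form. We then measure
progress by the distance from $(x_k,w_k)$ to $\gph T$. Because the iterates lie
in $\cS\times\cS^\bot$, subtransversality is by definition an error bound for
this distance. So neither subregularity nor calmness appears, and the inexact
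step is never compared with the exact solution of its subproblem. A single
argument gives the R-linear rate for all admissible parameters, in place of the
three regimes, and the superlinear rate comes from the same estimate. We also
shorten the proof of the companion result \cite[Theorem 3]{BLP}.

The individual tools are known. The projection inequality is that of
\cite{SS99,SS01}. The Fej\'er arguments come from \cite{BB} and, for variable
metrics, \cite{CV}. Combining sufficient decrease with an error bound is a
classical route to linear rates \cite{Tse}. Besides \cite{BLPS}, two analyses
are close to ours. Shen et al.\ \cite{Shen} obtain a linear rate with
enlargements and a one-sided condition on the metrics. Their proximal terms are
symmetric, and their proof compares each step with the exact one. Marcavillaca
and Rold\'an \cite{MR} obtain a linear rate with nonsymmetric, even nonlinear,
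proximal terms, using bounds like the first two in \eqref{sizes} below. They
project in a fixed metric and evaluate the set-valued operator without
enlargement.

Section~\ref{sec:prelim} introduces the distance to the graph,
Section~\ref{sec:alg} states the algorithm and proves the three results, and
Section~\ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:prelim}

Let $P$ and $\Pp$ be the orthogonal projections onto $\cS$ and $\cS^\bot$, and
give $\cH^2$ the Euclidean product norm. The map
\[
\Phi(z,v)=(Pz+\Pp v,\ Pv+\Pp z)
\]
exchanges the $\cS^\bot$-components of $z$ and $v$. It is a linear isometry,
equal to its inverse, and it preserves the quadratic form
$(z,v)\mapsto\ip zv$. The partial inverse \cite{Spi} is defined by
$\gph T^\#=\Phi(\gph T)$, and the enlargement \cite{BIS} by
\[
v\in T^\eps(z)\iff \ip{v-v'}{z-z'}\ge-\eps\quad\text{for all }(z',v')\in\gph T .
\]
Monotonicity and enlargements involve only the values of that quadratic form on
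differences. Hence, as observed in \cite{Spi,BSS}, $T^\#$ is maximally monotone
and
\begin{equation}\label{commute}
\gph (T^\#)^\eps=\Phi(\gph T^\eps).
\end{equation}
We call a linear map \emph{block diagonal} if it preserves $\cS$ and
$\cS^\bot$. If $A$ is block diagonal and invertible, then $A^\#=AP+A^{-1}\Pp$.

We identify $(x,w)\in\cS\times\cS^\bot$ isometrically with $z=x+w$. Since
$\Phi(z,0)=(x,w)$, this identifies $Z^*$ with $Z:=(T^\#)^{-1}(0)$. Define
\[
\rho(z):=\dist\big((Pz,\Pp z),\gph T\big)=\dist\big((z,0),\gph T^\#\big).
\]
This function is continuous. Its zero set is $Z$, because maximally monotone
graphs are closed. Moreover,
\begin{equation}\label{BR}
v\in(T^\#)^\eps(\hat z)\quad\Longrightarrow\quad
\rho(y)\le\|y-\hat z\|+\|v\|+\sqrt{2\eps}\quad\text{for all }y\in\cH .
\end{equation}
This is a form of the Br{\o}ndsted--Rockafellar property of enlargements (see
\cite{BS}), and we include the usual proof. Minty's theorem \cite{Min} states
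that $I+U$ is surjective whenever $U$ is maximally monotone. Applied to $T^\#$
at the point $\hat z+v$, it gives $h$ with $(\hat z+h,v-h)\in\gph T^\#$. The
definition of the enlargement then gives $-\|h\|^2\ge-\eps$. So $(\hat z,v)$ is
within $\sqrt{2\eps}$ of $\gph T^\#$, and \eqref{BR} follows from the triangle
inequality.

Closed sets $G$ and $V$ are \emph{subtransversal} at $y^*\in G\cap V$ if, for
some $L>0$ and all $y$ near $y^*$,
\begin{equation}\label{subtr}
\dist(y,G\cap V)\le L\max\{\dist(y,G),\dist(y,V)\}.
\end{equation}
Take $G=\gph T$, $V=\cS\times\cS^\bot$, $y^*=(x^*,w^*)$, and restrict $y$ to
$V$. Then \eqref{subtr} reads
\begin{equation}\label{EB}
\dist(z,Z)\le L\,\rho(z)\quad\text{for all $z$ near }x^*+w^* .
\end{equation}

Hoffman's theorem \cite{Hof} states that the distance to the solution set of a
consistent finite system of linear inequalities is at most a constant times the
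largest violation. In particular, two convex polyhedra that meet satisfy
\eqref{subtr} for all $y$. The operator $T$ is \emph{polyhedral} if its graph
is a finite union of convex polyhedra.

\section{The AIPDA algorithm}\label{sec:alg}

We recall the method of \cite{BLP}. A linear map is called positive definite if
its symmetric part is.

\begin{algo}[AIPDA]\label{alg}
Fix $\bar\sigma,\theta\in(0,1)$, $\underline c>0$ and
$(x_0,w_0)\in\cS\times\cS^\bot$. Iteration $k$ uses scalars
$\sigma_k\in[0,\bar\sigma)$, $c_k\ge\underline c$,
$\tau_k\in[1-\theta,1+\theta]$ and block diagonal positive definite maps
$S_k,A_k$, with $S_k$ symmetric. Let $D_k=c_k^{-1}P+c_k\Pp$. Below, the index
$k$ is omitted.

\smallskip\noindent\emph{Inexact proximal step.}
Compute $\hat x,\hat w\in\cH$ and $\eps\ge0$ such that, with
$\hat\delta=\hat w-\hat x$,
\begin{align}
&DA(x-\hat x)+w\in T^\eps(\hat w),\label{A1}\\[2pt]
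&\|(AP+c\Pp)\hat\delta\|_S^2+2c\eps\notag\\
&\qquad\le\sigma^2\big(\|A(x-P\hat x)+c\Pp\hat w\|_S^2
 +\|A(x-P\hat w)+c\Pp\hat x\|_S^2\big),\label{A2}\\[2pt]
&\ip{\hat\delta}{c^{-1}A^\top(P\hat w-x)-cA\Pp\hat x}+\eps\notag\\
&\qquad\le\sigma^2\ip{DA(P\hat w-x+\Pp\hat x)}{P\hat w-x+\Pp\hat x}.\label{A3}
\end{align}
\emph{Update.} Stop if $x=P\hat w$ and $\Pp\hat x=0$. Otherwise let
\begin{equation}\label{A4}
\begin{gathered}
x_{k+1}=x-\tau\alpha SA(x-P\hat x),\qquad
w_{k+1}=w-\tau\alpha cS\Pp\hat w,\\
\alpha=\frac{\ip{A(x-P\hat x+c\Pp\hat x)}{x-P\hat w+c\Pp\hat w}-c\eps}
{\|A(x-P\hat x)+c\Pp\hat w\|_S^2}.
\end{gathered}
\end{equation}
\end{algo}

The first result is \cite[Theorem 1]{BLP}. Its proof supplies the form of the
iteration that we use afterwards.

\begin{theorem}\label{thm:equiv}
With $z_k=x_k+w_k$, the iterations of Algorithm~\ref{alg} are exactly those of
\eqref{ppm}--\eqref{ppmup} for the operator $T^\#$, with $M_k=S_k^{-1}$,
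$N_k=S_kA_k^\#$ and the same $c_k,\sigma_k,\tau_k$.
\end{theorem}

\begin{proof}
Omit $k$ and put $B=A^\#$. We show that each method, after a bijective change
of unknowns, consists in finding $d,u\in\cH$ and $\eps\ge0$ with
\begin{align}
c^{-1}u&\in(T^\#)^\eps(z-d),\label{N1}\\
\|u-Bd\|_S^2+2c\eps&\le\sigma^2\big(\|u\|_S^2+\|Bd\|_S^2\big),\label{N2}\\
\ip{Bd-u}{d}+c\eps&\le\sigma^2\ip{Bd}{d},\label{N3}
\end{align}
stopping if $d=0$, and otherwise setting
\begin{equation}\label{N4}
z_{k+1}=z-\tau\alpha Su,\qquad \alpha=g/\|u\|_S^2,\qquad g:=\ip ud-c\eps .
\end{equation}

For AIPPM, substitute $\hat z=z-d$ and $\hat v=c^{-1}Su$. Then
$\delta=S(u-Bd)$, and \eqref{ppm}--\eqref{ppmup} become \eqref{N1}--\eqref{N4}
because $\ip{Sy}{y'}_M=\ip{y}{y'}$.

For AIPDA, substitute
\[
d=(x-P\hat w)+cA\Pp\hat x,\qquad u=A(x-P\hat x)+c\Pp\hat w .
\]
The four summands are $Pd,\Pp d,Pu,\Pp u$. They are invertible affine functions
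of $P\hat w,\Pp\hat x,P\hat x,\Pp\hat w$ respectively. So the substitution is
bijective, and the stopping test is $d=0$. Componentwise,
\begin{gather*}
\Phi(z-d,c^{-1}u)=\big(\hat w,\ DA(x-\hat x)+w\big),\\
Bd=A(x-P\hat w)+c\Pp\hat x,\qquad u-Bd=(AP+c\Pp)\hat\delta .
\end{gather*}
Thus \eqref{N1} is \eqref{A1}, by \eqref{commute}, and \eqref{N2} is
\eqref{A2}. Taking inner products with $d$ gives
\begin{align*}
\ip{Bd-u}{d}&=\ip{\hat\delta}{A^\top(P\hat w-x)-c^2A\Pp\hat x},\\
\ip{Bd}{d}&=\ip{A(x-P\hat w)}{x-P\hat w}+c^2\ip{A\Pp\hat x}{\Pp\hat x},\\
\ip{u}{d}&=\ip{A(x-P\hat x)}{x-P\hat w}+c^2\ip{A\Pp\hat x}{\Pp\hat w}.
\end{align*}
By the first two lines, \eqref{N3} is \eqref{A3} multiplied by $c$. By the
third, the two definitions of $\alpha$ agree, so the updates \eqref{A4} are the
two components of \eqref{N4}.
\end{proof}

We turn to convergence, under the standing hypotheses of
\cite[Corollary 2]{BLP}. Here $\preceq$ is the semidefinite order. There are
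positive constants $\lambda_l,\lambda_u,\sigma_l,\sigma_u,\nu_l$ and a summable
positive sequence $\{\zeta_k\}$ such that, for all $k$ and all $y\in\cH$,
\begin{gather}
\lambda_lI\preceq S_k\preceq\lambda_uI,\qquad
S_{k+1}\succeq(1+\zeta_k)^{-1}S_k,\label{HS}\\
\sigma_l\|y\|\le\|A_ky\|\le\sigma_u\|y\|,\qquad
\ip{A_ky}{y}\ge\nu_l\|y\|^2.\label{HA}
\end{gather}
The next theorem contains that corollary, as Remark~\ref{rem:compare} explains.

\begin{theorem}\label{thm:conv}
Assume $Z^*\neq\emptyset$, \eqref{HS} and \eqref{HA}. If Algorithm~\ref{alg}
stops, it does so at a point of $Z^*$. Otherwise the following hold.
\begin{enumerate}
\item The sequence $\{(x_k,w_k)\}$ converges to some $(x^*,w^*)\in Z^*$.
\item Suppose $\gph T$ and $\cS\times\cS^\bot$ are subtransversal at
$(x^*,w^*)$, with constant $L$. Then $z_k\to z^*:=x^*+w^*$ R-linearly in every
norm. Moreover, for all large $k$,
\begin{equation}\label{rate}
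\|z_{k+1}-z^*\|\le C\eta_k\|z_k-z^*\|,\qquad
\eta_k:=\|I-S_kA_k^\#\|+\sigma_k+c_k^{-1}+|1-\tau_k|.
\end{equation}
The constant $C$ depends only on $L,\bar\sigma,\theta,\underline c$,
$\sum\zeta_k$ and the five constants in \eqref{HS}--\eqref{HA}.
\item If $T$ is polyhedral, the two sets are subtransversal at every point of
$Z^*$, so item~2 applies.
\end{enumerate}
\end{theorem}

\begin{proof}
We work with \eqref{N1}--\eqref{N4} and omit $k$ when possible. The notation
$a\lesssim b$ means that $a$ is at most $b$ times a constant depending only on
the listed quantities. The constant $L$ enters only in the proof of item~2.

\smallskip\noindent\emph{One iteration.}
By \eqref{HA}, $\|B\|\lesssim1$. Also $\Phi(d,Bd)=(y,Ay)$ for some $y$, so
$\|d\|^2\le(1+\sigma_u^2)\|y\|^2\lesssim\ip{Ay}{y}=\ip{Bd}{d}$. Expanding the
square in \eqref{N2} and rearranging \eqref{N3}, we get
\[
(1-\bar\sigma^2)\|u\|_S^2\le2\ip{u}{Bd}_S,\qquad
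(1-\bar\sigma^2)\ip{Bd}{d}\le g\le\|u\|\,\|d\| .
\]
These inequalities give the first two of the following bounds, and the third
then follows from \eqref{N2}:
\begin{equation}\label{sizes}
\|d\|\lesssim\|u\|\lesssim\|d\|,\qquad \|d\|^2\lesssim g,\qquad
\|u-Bd\|+\sqrt{c\eps}\lesssim\sigma\|d\| .
\end{equation}
Applying \eqref{BR} to \eqref{N1}, and using $c_k\ge\underline c$, we obtain
the main estimate
\begin{equation}\label{key}
\rho(y)\lesssim\|y-z_k+d_k\|+(c_k^{-1}+\sigma_k)\|d_k\|
\qquad\text{for all }y\in\cH .
\end{equation}
At $y=z_k$ it gives $\rho(z_k)\lesssim\|d_k\|$. Hence the algorithm can stop
only at a solution. If it does not stop, then $u\neq0$ and $\alpha>0$ by
\eqref{sizes}.

\smallskip\noindent\emph{Global convergence.}
Let $\bar z\in Z$. Testing \eqref{N1} against $(\bar z,0)\in\gph T^\#$ gives
$\ip{u}{z_k-\bar z}\ge g$. Expanding the square with \eqref{N4},
\begin{equation}\label{proj}
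\|z_{k+1}-\bar z\|_{S^{-1}}^2\le
\|z_k-\bar z\|_{S^{-1}}^2-\tau(2-\tau)\,g^2/\|u\|_S^2 .
\end{equation}
Put $\pi_k=\prod_{j\ge k}(1+\zeta_j)$ and
$|y|_k^2=\pi_k\|y\|_{S_k^{-1}}^2$. By \eqref{HS}, these norms are uniformly
equivalent to $\|\cdot\|$ and satisfy $|\cdot|_{k+1}\le|\cdot|_k$. Since
$\tau(2-\tau)\ge1-\theta^2$, \eqref{sizes} and \eqref{proj} give a constant
$\kappa>0$ with
\begin{equation}\label{descent}
|z_{k+1}-\bar z|_{k+1}^2\le|z_k-\bar z|_k^2-\kappa\|d_k\|^2
\qquad\text{for all $k$ and all }\bar z\in Z .
\end{equation}
Thus $\{z_k\}$ is bounded and $d_k\to0$, so $\rho(z_k)\to0$. A cluster point
$z^*$ therefore lies in $Z$. The sequence $|z_k-z^*|_k$ is nonincreasing and
has a subsequence tending to $0$, so $z_k\to z^*$.

\smallskip\noindent\emph{Linear rate.}
By \eqref{descent}, $\|z_j-\bar z\|\lesssim\|z_k-\bar z\|$ for $j\ge k$ and
$\bar z\in Z$. Letting $j\to\infty$ and using the triangle inequality, we get
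$\|z_k-z^*\|\lesssim\dist(z_k,Z)$. For large $k$ the error bound \eqref{EB}
applies at $z_k$, so
\begin{equation}\label{cycle}
\|z_k-z^*\|\lesssim\rho(z_k)\lesssim\|d_k\|\lesssim\|z_k-z^*\|,
\end{equation}
where the last inequality comes from \eqref{descent}. Inserting
$|z_k-z^*|_k\lesssim\|d_k\|$ into \eqref{descent} with $\bar z=z^*$, we find
$q<1$ such that
\begin{equation}\label{linear}
|z_{k+1}-z^*|_{k+1}\le q\,|z_k-z^*|_k\qquad\text{for all large }k .
\end{equation}
This gives R-linear convergence in every norm.

\smallskip\noindent\emph{Proof of \eqref{rate}.}
By \eqref{sizes} and $\sigma^2\le\sigma\le\eta$,
\[
\|d-Su\|\le\|(I-SB)d\|+\|S(Bd-u)\|\lesssim\eta\|d\|,\qquad
|\alpha-1|=\frac{|\ip{u}{d-Su}-c\eps|}{\|u\|_S^2}\lesssim\eta .
\]
Hence $|1-\tau\alpha|\le|1-\tau|+2|1-\alpha|\lesssim\eta$, and
\[
\|z_{k+1}-z_k+d\|=\|(d-Su)+(1-\tau\alpha)Su\|\lesssim\eta\|d\| .
\]
Now use \eqref{key} at $y=z_{k+1}$, together with \eqref{cycle}:
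\[
\|z_{k+1}-z^*\|\lesssim\rho(z_{k+1})\lesssim\eta_k\|d_k\|
\lesssim\eta_k\|z_k-z^*\| .
\]

\smallskip\noindent\emph{The polyhedral case.}
We discard the distant pieces of the graph, as in Robinson's argument
\cite{Rob}. Let $\gph T$ be the union of the convex polyhedra $G_1,\dots,G_m$,
let $V=\cS\times\cS^\bot$, and let $y^*\in Z^*$. The pieces that miss $y^*$ are
at positive distance from it. So for each $y$ near $y^*$ we have
$\dist(y,\gph T)=\dist(y,G_i)$ for some $G_i\ni y^*$. Since
$y^*\in G_i\cap V\subset Z^*$, Hoffman's bound gives
\[
\dist(y,Z^*)\le\dist(y,G_i\cap V)\le L_i\max\{\dist(y,\gph T),\dist(y,V)\}.
\]
Take $L$ to be the largest of the finitely many constants $L_i$.
\end{proof}

\begin{remark}\label{rem:compare}
Items 1 and 3 are those of \cite[Corollary 2]{BLP}. Item 2 of that corollary
asserts R-linear convergence in three cases:
\begin{itemize}
\item[(a)] $S_k$ is eventually close to $I$;
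\item[(b)] eventually $S_kA_k^\#$ is close to $I$, $\sigma_k$ is small, $c_k$
is large and $\tau_k$ is close to $1$;
\item[(c)] $S_{k+1}\preceq(1+\zeta_k)S_k$ holds as well, the rate being stated
in the norms of $S_k$ and of $S_\infty=\lim S_k$.
\end{itemize}
Theorem~\ref{thm:conv} gives the R-linear rate without any of these conditions.
Case (b) also asserts Q-linear and superlinear convergence. Both follow from
\eqref{rate}: convergence is Q-linear if $\limsup\eta_k<1/C$, and Q-superlinear
if $\eta_k\to0$.

The limit in (c) exists under \eqref{HS} alone, because $\pi_kS_k^{-1}$ is
nonincreasing and bounded below by $\lambda_u^{-1}I$, while $\pi_k\to1$. Thus
\eqref{linear} shows in addition that, under subtransversality, $\{z_k\}$
always converges Q-linearly in the norm of $S_\infty^{-1}$.
\end{remark}

We finish with Rockafellar's inexact progressive decoupling method, which is
the scheme of \cite{Roc23} applied to $T^\#$ (see \cite[Section 3]{BLP}). Let
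$J_k$ be block diagonal and SPD. Let $p_k$ be the exact proximal point of
$z_k=x_k+w_k$, defined by $J_k^\#(z_k-p_k)\in T^\#(p_k)$. The blockwise error
condition of \cite{BLP} is
\begin{equation}\label{block}
\|x_{k+1}-Pp_k\|_{J_k}\le e_k\|x_{k+1}-x_k\|_{J_k},\quad
\|w_{k+1}-\Pp p_k\|_{J_k^{-1}}\le e_k\|w_{k+1}-w_k\|_{J_k^{-1}}.
\end{equation}
The next result is \cite[Theorem 3]{BLP}. The idea of absorbing the error into
the metric is due to \cite{BLPS,BLP}. We replace the coordinate construction of
\cite{BLP} by a scaled Householder reflection, a standard device of numerical
linear algebra.

\begin{theorem}\label{thm:rock}
Let $\{(x_k,w_k)\}\subset\cS\times\cS^\bot$ satisfy \eqref{block}, with
$e_k\ge0$ and $\sum e_k<\infty$. From some index on, it is generated by
Algorithm~\ref{alg} with $A_k=J_k$, $c_k=1$, $\sigma_k=\eps_k=0$ and suitable
$S_k$ and $\tau_k\in[1-\theta,1+\theta]$.

Suppose also that $Z^*\ne\emptyset$, that the eigenvalues of all $J_k$ lie in a
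compact subset of $(0,\infty)$, and that
$(1+\hat\zeta_k)^{-1}J_k\preceq J_{k+1}\preceq(1+\hat\zeta_k)J_k$ with
$\hat\zeta_k>0$ summable. Then the sequence converges to a point of $Z^*$. If
$\gph T$ and $\cS\times\cS^\bot$ are subtransversal there, the convergence is
R-linear in every norm.
\end{theorem}

\begin{proof}
Take $k$ so large that $e_k\le\theta/(1+\theta)$, and put
$t_k=e_k/(1-e_k)\le\theta$. Let $B=J_k^\#$, $d=z_k-p_k$ and $u=Bd$. Then
\eqref{N1}--\eqref{N3} hold with $c=1$ and $\sigma=\eps=0$, for any $S$.

Put $a=B^{1/2}d$ and $b=B^{1/2}(p_k-z_{k+1})$. For $Q\in\{P,\Pp\}$, condition
\eqref{block} says $\|Qb\|\le e_k\|Q(a+b)\|$, whence $\|Qb\|\le t_k\|Qa\|$. If
$d=0$, then $z_k\in Z$, the algorithm stops, and the sequence is constant from
then on. So let $d\ne0$.

Two vectors of equal length are exchanged by a reflection or by the identity.
Scaling such a map in each block gives a symmetric block diagonal $E$ with
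$Ea=b$ and $\|E\|\le t_k$. The map $S_k=B^{-1/2}(I+E)B^{-1/2}$ is block
diagonal and SPD, and
\[
S_ku=z_k-z_{k+1},\qquad
\frac1\alpha=\frac{\ip{(I+E)a}{a}}{\|a\|^2}\in[1-\theta,1+\theta].
\]
Hence \eqref{N4} with $\tau_k=1/\alpha$ produces $z_{k+1}$.

Under the additional assumptions, \eqref{HA} holds and
$J_{k+1}^\#\preceq(1+\hat\zeta_k)J_k^\#$. Since
$(1-t_k)(J_k^\#)^{-1}\preceq S_k\preceq(1+t_k)(J_k^\#)^{-1}$, we get \eqref{HS}
with $1+\zeta_k=(1+\hat\zeta_k)(1+t_k)/(1-t_{k+1})$. This $\zeta_k$ is
summable, so Theorem~\ref{thm:conv} applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

In the variables $(d,u)$, AIPDA and AIPPM are the same system
\eqref{N1}--\eqref{N4}. Its convergence theory follows from the descent
inequality \eqref{descent} and the estimate \eqref{key} for the distance to the
graph. The argument also shows that subtransversality yields a linear rate for
all parameters allowed by the global convergence theorem. This applies to the
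progressive hedging variant in \cite[Section 4]{BLP}, which is AIPDA with
$c_k\equiv1$. On solvable monotone affine problems with polyhedral constraints,
it converges linearly for all metrics satisfying \eqref{HS}--\eqref{HA}.

\end{document}
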